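\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A sharp threshold for extremal copositive matrices with many minimal zero supports of cardinality two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A \in {\cal C}^n$ be an extremal copositive matrix with unit diagonal, and suppose that every index lies in at least $\delta$ minimal zero supports of cardinality two. If $n \leq 3\delta+2$, then all elements of $A$ lie in $\{-1,0,1\}$. This bound is sharp for every $\delta \geq 2$: in order $n = 3\delta+3$ the matrices in question form a set of dimension exactly $2n/3$. For all $n \geq \max(9,3\delta+3)$ the dimension equals $n(n-3\delta)$ up to absolute constant factors, and so does the largest possible number of elements different from $\pm1$.
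\end{abstract}

\section{Introduction}

A real symmetric $n \times n$ matrix $A$ is \emph{copositive} if its quadratic form $x^TAx$ is nonnegative on the orthant $\mathbb R_+^n$. These matrices make up a closed convex pointed cone ${\cal C}^n$ in the space ${\cal S}^n$ of symmetric matrices. The uses of this cone in optimization are surveyed in \cite{Duer}.

A non-zero matrix in ${\cal C}^n$ is \emph{extremal} if, whenever it is written as a sum of copositive matrices, all summands are proportional to it. The extremal matrices have been classified for $n \leq 6$ \cite{H12,AHD}. In general order the classical families are those with elements $\pm1$ \cite{Baston,HH} and those with elements in $\{-1,0,1\}$, characterized by Hoffman and Pereira \cite{HP}. Sum-of-squares certificates for the latter were recently found in \cite{BV}.

A vector $u \in \mathbb R_+^n \setminus \{0\}$ with $u^TAu = 0$ is a \emph{zero} of $A \in {\cal C}^n$, and its \emph{support} is the set of indices $i$ with $u_i > 0$. A zero is \emph{minimal} if its support is minimal under inclusion among the supports of zeros. A minimal zero is determined by its support up to a positive factor \cite{H14}. Hildebrand showed that the Hoffman--Pereira matrices can be recognized by their minimal zeros.

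\begin{theorem}[\cite{H17}] \label{th:two}
An extremal copositive matrix with unit diagonal has all its elements in $\{-1,0,1\}$ if and only if each of its minimal zero supports has cardinality two. \qed
\end{theorem}

In this note we ask how far the hypothesis on the supports can be relaxed. Instead of forbidding larger supports, we only require that there are many of cardinality two. For $A \in {\cal C}^n$ with unit diagonal, these are the pairs $\{i,j\}$ with $A_{ij} = -1$. We regard them as the edges of a graph $G(A)$ on $\{1,\dots,n\}$ and put
\[ {\cal E}(n,\delta) = \{ A \in {\cal C}^n \mbox{ extremal with unit diagonal} : \mbox{all degrees in $G(A)$ are $\geq \delta$} \}. \]
This set is semi-algebraic, so it has a dimension.

Its behaviour is governed by the number $t = n-3\delta$. For $t \leq 0$ only the elements $\pm1$ occur, and for $t \leq 2$ only $-1,0,1$. These two facts are easy, given Theorem \ref{th:two}. Our main work is to determine how badly the conclusion fails beyond this point. For $t = 3$ and $\delta \geq 2$ we construct a family of extremal matrices with $2n/3$ parameters, and we prove that there is no larger one. For $t \geq 3$ and $n \geq 9$ we show that
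\[ nt/48 \leq \dim {\cal E}(n,\delta) \leq 4nt. \]
The upper bound comes from a stability statement: at most $4nt$ elements above the diagonal can differ from $\pm1$. Finally, for $k \geq 4$ and $\delta \geq 2k^2$ we show that minimal zero supports of cardinality $k$ first appear in order exactly $k(\delta+1)$.

To our knowledge, degree conditions on $G(A)$ have not been studied before. The closest earlier example is a family in the classification \cite{AHD}, with minimal zero supports $\{1,2\}$, $\{1,3\}$, $\{1,4\}$, $\{2,5\}$, $\{3,6\}$, $\{4,5,6\}$, which lies in ${\cal E}(6,1)$. In graph theory $n/3$ is a familiar threshold, above which the maximal triangle-free graphs were classified by Brandt and Thomass\'e, see \cite{LPR}. Our dimension bounds concern the other side of this threshold and do not use that classification.

Besides Theorem \ref{th:two} we need the following criterion of Dickinson and Hildebrand \cite[Theorem 17]{DH}.

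\begin{theorem} \label{th:ext}
A non-zero matrix $A \in {\cal C}^n$ is extremal if and only if its multiples are the only matrices $X \in {\cal S}^n$ satisfying
\begin{equation} \label{sys}
(Xu)_k = 0 \quad \mbox{for all minimal zeros $u$ of $A$ and all $k$ with $(Au)_k = 0$.}
\end{equation}
\end{theorem}

\section{Main result}

We first prove the upper bounds and then construct the examples which match them. We write $e^i$ for the basis vectors, $A_I$ for the principal submatrix on an index set $I$, and $N(i)$ for the set of neighbours of $i$ in $G(A)$. We call $I$ \emph{low} if $A_{ij} < 1$ for all distinct $i,j \in I$.

The first three lemmas use standard arguments. The first is the shifting argument of Motzkin and Straus \cite{MS}; for the other two compare \cite{HP,DDGH}.

\begin{lemma} \label{lem:low}
A matrix $A \in {\cal S}^n$ with unit diagonal is copositive if and only if $A_I$ is copositive for every low set $I$. In this case all minimal zero supports of $A$ are low.
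\end{lemma}

\begin{proof}
Among the minimizers of $x^TAx$ on the standard simplex, take one with inclusion-minimal support. Suppose this support contains $i \neq j$ with $A_{ij} \geq 1$. The form is concave in the direction $e^i-e^j$, so we can move along this line until $x_i$ or $x_j$ vanishes without increasing its value. This contradicts the choice of $x$. Hence the support is low, and both claims follow.
\end{proof}

\begin{lemma} \label{lem:nbr}
Let $A \in {\cal C}^n$ have unit diagonal. If $j,k \in N(i)$, then $A_{jk} \geq 1$. In particular, $G(A)$ is triangle-free. If $I$ is a minimal zero support with $|I| \geq 3$, then the sets $N(i) \cup \{i\}$, $i \in I$, are pairwise disjoint.
\end{lemma}

\begin{proof}
For $j \neq k$ the value of the form at $2e^i+e^j+e^k$ is $2A_{jk}-2$, which gives the first claim. Two indices in $I$ have no common neighbour because $I$ is low, and they are not adjacent because $I$ is minimal.
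\end{proof}

\begin{lemma} \label{lem:third}
Let $A \in {\cal C}^n$ be extremal with unit diagonal. Then all its elements lie in $[-1,1]$, and every pair $\{i,j\}$ with $|A_{ij}| < 1$ lies in a low set of cardinality three.
\end{lemma}

\begin{proof}
Copositivity gives $A_{ij} \geq -1$. Suppose that $A_{ij} > 1$, or that $|A_{ij}| < 1$ and $\{i,j\}$ lies in no larger low set. By Lemma \ref{lem:low}, small changes of $A_{ij} = A_{ji}$ in either direction preserve copositivity. This contradicts extremality.
\end{proof}

We can now prove the stability statement.

\begin{lemma} \label{lem:count}
Let $A \in {\cal E}(n,\delta)$ and $t = n-3\delta$. If $t \leq 0$, then all elements of $A$ equal $\pm1$. If $t > 0$, then at most $4nt$ elements above the diagonal differ from $\pm1$.
\end{lemma}

\begin{proof}
Put $D(i) = \{ j : |A_{ij}| < 1 \}$. For each unordered pair $\{i,j\}$ with $j \in D(i)$, fix a low set $\{i,j,k\}$ as in Lemma \ref{lem:third}. Let $W_{ij} = N(k)$, and let $Z_{ij}$ be the complement of $N(i) \cup N(j) \cup W_{ij}$. By Lemma \ref{lem:nbr} this union is disjoint, so $|Z_{ij}| \leq t$. Moreover,
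\begin{equation} \label{ones}
A_{hl} = 1 \qquad \mbox{for all } h,l \in W_{ij}.
\end{equation}
Hence $i$ and $j$ are not both in $W_{ij}$, and one of them lies in $Z_{ij}$. This forces $t \geq 1$ and proves the first claim.

Now let $t > 0$. For $j \in D(i)$ put $P(i,j) = D(i) \setminus N(j)$. Since $D(i)$ does not meet $N(i)$, we have $P(i,j) \subset W_{ij} \cup Z_{ij}$. Consider two properties of the ordered pair $(i,j)$:
\begin{itemize}
\item[(a)] $|P(i,j)| \leq 2t$;
\item[(b)] every $l \in P(i,j)$ satisfies $l \in Z_{ij}$ or $j \in Z_{il}$.
\end{itemize}

We claim that if $(i,j)$ fails (b), then $(j,i)$ satisfies (a). Take $l \in P(i,j)$ with $l \notin Z_{ij}$ and $j \notin Z_{il}$. Then $l \in W_{ij}$. Since $j \in P(i,l)$, we also have $j \in W_{il}$. Let $h \in P(j,i) \setminus Z_{ij}$. Then $h \notin N(i)$ by definition. Next, $h \in W_{ij}$, so $A_{hl} = 1$ by \eqref{ones}, and $h \notin N(l)$. Finally $h \notin W_{il}$, by \eqref{ones} for the pair $\{i,l\}$, because $j \in W_{il}$ and $A_{hj} < 1$. Thus $h \in Z_{il}$. We have shown $P(j,i) \subset Z_{ij} \cup Z_{il}$, which proves the claim.

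Fix $i$ and one of the two properties, and let $S$ be the set of $j \in D(i)$ for which $(i,j)$ has this property. Count the ordered pairs $(j,l) \in S^2$ with $l \notin N(j)$, including those with $j = l$. For either property there are at most $2t|S|$ of them. By Mantel's theorem the triangle-free graph induced on $S$ has at most $|S|^2/4$ edges, so there are at least $|S|^2/2$ of them. Hence $|S| \leq 4t$.

Each property therefore holds for at most $4nt$ ordered pairs, and the claim gives $\sum_i |D(i)| \leq 8nt$. This sum counts every element above the diagonal other than $\pm1$ twice.
\end{proof}

For $t = 3$ a finer analysis gives a bound which will turn out to be exact.

\begin{lemma} \label{lem:exact}
Let $\delta \geq 2$ and $n = 3\delta+3$. Then every $A \in {\cal E}(n,\delta)$ has at most $\delta+1$ minimal zero supports of cardinality three and none of larger cardinality. Moreover, $\dim {\cal E}(n,\delta) \leq 2\delta+2$.
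\end{lemma}

\begin{proof}
Larger supports are excluded by Lemma \ref{lem:nbr}. In this proof a \emph{triple} is a minimal zero support of cardinality three. By the same lemma, the vertices of a triple $T$ have degree $\delta$ and are pairwise non-adjacent, and every other vertex has exactly one neighbour in $T$.

\emph{Step 1: intersecting triples.} If $\{a,b,c\}$ and $\{a,b,c'\}$ were distinct triples, then $N(c) \cup \{c\} = N(c') \cup \{c'\}$, which yields a triangle since $\delta \geq 2$. So distinct triples share at most one vertex.

Let $T = \{a,y,z\}$ and $T' = \{a,y',z'\}$ be distinct triples. The edges between $\{y,z\}$ and $\{y',z'\}$ form a perfect matching, say $yz'$ and $zy'$. A neighbour of $y$ outside $T \cup T'$ is adjacent neither to $a$ nor to $z'$, hence it is adjacent to $y'$. By symmetry, $y$ and $y'$ have the same neighbours outside $T \cup T'$, and so do $z$ and $z'$. As $\delta \geq 2$, the vertices $y,y'$ have a common neighbour.

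Suppose a triple $T'' \neq T$ contains $y$, and let $w$ be the neighbour of $z$ in $T''$. Then $w \notin T$. Also $w \neq y'$, because $y$ and $y'$ cannot lie in one triple. Since $y'$ is the only neighbour of $z$ in $T'$, we get $w \notin T \cup T'$. But then $z'$ is adjacent to both $w$ and $y$, which are distinct vertices of $T''$. This is impossible. The same argument applies to $z$ in place of $y$.

Thus at most one vertex of a triple lies in other triples. The triples therefore split into classes, such that those in one class have a common vertex and those in different classes are disjoint. Choose representatives $T_0,\dots,T_r$ of the classes, and let $d_0,\dots,d_r$ be the class sizes. A class of size $d$ can be written as $\{a,y_h,z_h\}$, $h = 1,\dots,d$, with the representative at $h = 1$, so that
\begin{itemize}
\item $y_hz_1$ and $z_hy_1$ are edges for $h \geq 2$;
\item in any triple of another class, all $y_h$ have the same neighbour, and so do all $z_h$.
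\end{itemize}
The roles of the letters $y$ and $z$ may be exchanged.

\emph{Step 2: counting.} We show that $d_0+\dots+d_r \leq \delta+1$. If $r = 0$, this holds because $z_1$ has degree $\delta$. Let $r \geq 1$. Colour the vertices outside $T_0$ by the elements of $\mathbb Z_3$ according to their neighbour in $T_0$. Each colour is carried by $\delta$ pairwise non-adjacent vertices, and each $T_j$, $j \geq 1$, has one vertex of each colour.

If a vertex outside $T_0 \cup T_j$ has colour $c$, then its neighbour in $T_j$ has colour $c+1$ or $c-1$. Let $M_j$ be the set of those vertices for which it is $c+1$, and let $\nu_c$ be the number of vertices of colour $c$ in $M_j$. The vertex of colour $c$ in $T_j$ has degree
\[ \delta = 1+\nu_{c-1}+(\delta-1-\nu_{c+1}). \]
Hence $\nu_c$ does not depend on $c$. Denote it by $\mu_j$.

Label the class of $T_0$ so that $N(z_1)$ has some colour $c$ and $N(y_1)$ has colour $c+1$. Then $y_2,\dots,y_{d_0}$ have colour $c$. Their neighbour in $T_j$ is that of $y_1$, so they lie in $M_j$. Thus $\mu_j \geq d_0-1$.

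Next label the class of $T_j$ so that $z_1$ has some colour $c$ and $y_1$ has colour $c-1$. Then all vertices of $Q_j = \{z_1,\dots,z_{d_j}\}$ have colour $c$, and none lies in $M_j$. Thus $\mu_j+d_j \leq \delta$.

Finally, let $j,l \geq 1$ be distinct. The edges between $T_j$ and $T_l$ define a permutation of the colours without fixed points, that is, a shift by $\pm1$. Exchanging $j$ and $l$ if necessary, we may assume $T_j \subset M_l$ and $T_l \cap M_j = \emptyset$. Let $v \in M_j$ have colour $c$. Its neighbour in $T_j$ has colour $c+1$ and is adjacent to the vertex of colour $c-1$ in $T_l$. So $v$ is not adjacent to the latter, and $v \in M_l$. We also have $Q_j \subset M_l$, since all vertices of $Q_j$ have the same colour and the same neighbour in $T_l$ as $z_1 \in T_j$. Hence $\mu_l \geq \mu_j+d_j$.

The intervals $[\mu_j,\mu_j+d_j)$, $j = 1,\dots,r$, are therefore disjoint and contained in $[d_0-1,\delta)$. Adding their lengths gives the required bound.

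\emph{Step 3: dimension.} Split ${\cal E}(n,\delta)$ into finitely many semi-algebraic pieces by fixing the supports of the minimal zeros $u$ and the corresponding sets $\{k : (Au)_k = 0\}$. Normalize the minimal zeros to have coordinate sum 1. Those with support $\{i,j\}$ equal $(e^i+e^j)/2$, and each of the others varies in a two-dimensional simplex. By Theorem \ref{th:ext}, a matrix in a given piece is determined by these vectors. So each piece has a semi-algebraic injection into $\mathbb R^{2\delta+2}$.
\end{proof}

We turn to the constructions. Their building block is the following known trigonometric description of $3 \times 3$ matrices, cf.\ \cite{H12,DDGH}.

\begin{lemma} \label{lem:angles}
Let $B \in {\cal S}^3$ have unit diagonal and off-diagonal elements $-\cos\varphi_1$, $-\cos\varphi_2$, $-\cos\varphi_3$, where $\varphi_i \in (0,\pi)$. If $\varphi_1+\varphi_2+\varphi_3 \geq \pi$, then $B$ is copositive. If equality holds, then $\{1,2,3\}$ is a minimal zero support of $B$.
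\end{lemma}

\begin{proof}
In the case of equality, $B$ is the Gram matrix of the outer unit normals of a triangle with angles $\varphi_i$. The side lengths form a zero, and the proper principal submatrices are positive definite. Increasing the angles within $(0,\pi)$ increases the elements of $B$.
\end{proof}

The next lemma reduces our task to the construction of copositive matrices.

\begin{lemma} \label{lem:face}
Let $n \geq n_0 \geq 2$, and let $B \in {\cal C}^{n_0}$ have unit diagonal. Suppose that $G(B)$ is connected and has all degrees at least $\delta$. Then there is a matrix in ${\cal E}(n,\delta)$ whose upper left $n_0 \times n_0$ block $X$ has the following properties:
\begin{itemize}
\item[(i)] $(Xu)_k = 0$ whenever $u$ is a zero of $B$ and $(Bu)_k = 0$;
\item[(ii)] $X_T = B_T$ for every minimal zero support $T$ of $B$ with $|T| \leq 3$.
\end{itemize}
\end{lemma}

\begin{proof}
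Repeating a row and the corresponding column of $B$ preserves the hypotheses, so we may assume $n = n_0$. By first-order optimality, a zero $u$ of a copositive matrix $Y$ satisfies $Yu \geq 0$, with equality on the support of $u$.

Write $B$ as a finite sum of extremal matrices. Each zero of $B$ is a zero of every summand, and hence every summand $Y$ has property (i). For an edge $ij$ of $G(B)$ this gives $Y_{ii} = -Y_{ij} = Y_{jj}$. Since $G(B)$ is connected, each summand has constant diagonal. Choose one with positive diagonal and rescale it to a matrix $X$ with unit diagonal. Then $G(B) \subset G(X)$, so $X \in {\cal E}(n,\delta)$.

It remains to prove (ii) for $|T| = 3$. Let $u$ be a zero of $B$ with support $T$. The matrix $\Delta = X_T-B_T$ has zero diagonal and annihilates the restriction of $u$ to $T$. So any two of the three numbers $\Delta_{ij}u_iu_j$, $i < j$, add up to zero, whence $\Delta = 0$.
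\end{proof}

Our first two constructions use circulant graphs in which distant points of a cycle are joined, as in the Andr\'asfai graphs \cite{LPR}. We write $\rho(p,q)$ for the cyclic distance. For $\delta = 2$ the matrix $B$ in the next proof is, up to a permutation, the $7 \times 7$ example of \cite{HP}.

\begin{lemma} \label{lem:zero}
If $\delta \geq 2$ is even and $n \geq 3\delta+1$, then some matrix in ${\cal E}(n,\delta)$ has an element equal to $0$.
\end{lemma}

\begin{proof}
For $p,q \in \mathbb Z_{3\delta+1}$, let $B_{pq}$ be $1$, $0$ or $-1$ according as $\rho(p,q)$ is less than, equal to or greater than $\delta$. The edges of $G(B)$ correspond to the differences $\delta+1,\dots,2\delta$. So this graph is $\delta$-regular, and it is connected because two consecutive differences occur. A low set with more than two indices has the form $\{p-\delta,p,p+\delta\}$, and its submatrix is positive semidefinite. Thus $B$ is copositive by Lemma \ref{lem:low}.

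Lemma \ref{lem:face}(i) with $u = e^{p-\delta}+e^{p+\delta}$ gives $X_{p,p+\delta} = -X_{p-\delta,p}$ for all $p$. Applying this relation $3\delta+1$ times, an odd number, we get $X_{p,p+\delta} = 0$.
\end{proof}

We come to the main construction. To single out many triples of indices without common pairs we use a square, in the way Strassen did for the matrix multiplication tensor \cite{Strassen}.

\begin{lemma} \label{lem:family}
Let $m \geq 3$, $s \geq 1$, $n \geq 3ms$ and $\delta \leq (m-1)s$. Then ${\cal E}(n,\delta)$ contains matrices with a minimal zero support of cardinality three, and
\[ \dim {\cal E}(n,\delta) \geq 2m\lceil 3s^2/4 \rceil. \]
\end{lemma}

\begin{proof}
We use the index set $\mathbb Z_{3m} \times \{0,\dots,s-1\}$. Define the element of $B$ at the indices $(p,x)$, $(q,y)$ as
\[ \begin{cases} 1, & \rho(p,q) < m, \\ -\cos\varphi, & \rho(p,q) = m, \\ -1, & \rho(p,q) > m, \end{cases} \]
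where each unordered pair of indices with $\rho(p,q) = m$ has its own angle $\varphi \in (0,\pi)$. The edges of $G(B)$ correspond to the differences $q-p = m+1,\dots,2m-1$. So this graph is connected and $(m-1)s$-regular. The low sets with more than two indices are exactly the sets
\begin{equation} \label{triples}
\{ (p,x),\ (p+m,y),\ (p+2m,z) \}, \qquad p = 0,\dots,m-1.
\end{equation}
By Lemmas \ref{lem:low} and \ref{lem:angles}, $B$ is copositive if the angle sum of each of these sets is at least $\pi$.

Put $c = \lfloor 3(s-1)/2 \rfloor$ and $\bar x = x-c/3$. For every $p \in \mathbb Z_{3m}$, give the pair $(p,x)$, $(p+m,y)$ the angle
\[ \pi/3+\varepsilon(\bar x^2+2\bar x\bar y), \]
where $\varepsilon > 0$ is small enough for all angles to lie in $(0,\pi)$. The angle sum of \eqref{triples} is then $\pi+\varepsilon(x+y+z-c)^2$. Call the set \emph{tight} if $x+y+z = c$. Counting the pairs $(x,y)$ with $c-s < x+y \leq c$, we find that for each $p$ there are
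\[ s^2-\binom{c-s+2}{2}-\binom{2s-1-c}{2} = \lceil 3s^2/4 \rceil \]
tight sets.

Two indices of a tight set determine the third, so no angle belongs to two tight sets. In every tight set we may therefore perturb two angles freely and adjust the third to keep the sum $\pi$. For small perturbations all other sums remain greater than $\pi$. Then $B$ is copositive and has every tight set as a minimal zero support. By Lemma \ref{lem:face}(ii), some matrix in ${\cal E}(n,\delta)$ agrees with $B$ on all tight sets. Hence the projection of ${\cal E}(n,\delta)$ onto the $2m\lceil 3s^2/4 \rceil$ freely perturbed elements has non-empty interior.
\end{proof}

A zero with a larger support does not by itself fix the corresponding submatrix. We shall fix its elements by linking them to zeros with supports of cardinality three.

\begin{lemma} \label{lem:large}
Let $k \geq 4$, $\delta \geq 2k^2$ and $n \geq k(\delta+1)$. Then some matrix in ${\cal E}(n,\delta)$ has a minimal zero support of cardinality $k$.
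\end{lemma}

\begin{proof}
The index set is the disjoint union of $I = \{1,\dots,k\}$ and of sets $V_1,\dots,V_k$ of cardinality $\delta$. For each pair $i < j < k$, choose $l < k$ different from $i,j$, and choose auxiliary vertices $a \in V_i$, $b \in V_j$, $c \in V_l$, using no vertex twice. For $h < k$ let $U_h$ be the set of non-auxiliary vertices of $V_h$. Since $\binom{k-1}{2} \leq \delta/4$, the choice is possible and $|U_h| \geq 3\delta/4$.

Define a graph $G$ as follows. Join each $h \in I$ to all of $V_h$, and join all of $V_k$ to all of $U_1 \cup \dots \cup U_{k-1}$. For each pair $i < j < k$, split $U_i$ into two parts $L,L'$ of cardinality at least $\delta/4$, and join
\[ a \mbox{ to } V_k, \qquad b \mbox{ to } U_l \cup L, \qquad c \mbox{ to } U_j \cup L'. \]
Then $G$ is connected and has all degrees at least $\delta$. Without the edges $jb$ and $lc$ it is bipartite, one side consisting of $k$, the sets $U_h$ and the vertices $a$. The endpoints of an omitted edge have no common neighbour, so $G$ is triangle-free.

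Put $\gamma = 1/(k-1)$. Let $B$ equal $-1$ on the edges of $G$. On the following \emph{special} pairs set
\[ B_{hh'} = -\gamma \quad (h \neq h' \in I), \qquad B_{ja} = \gamma, \quad B_{ab} = -\gamma, \quad B_{ac} = B_{bc} = -\sqrt{(1-\gamma)/2}, \]
and let all other elements be 1. No special pair has a common neighbour in $G$, so a low set of cardinality three contains at least two special pairs. It follows that the low sets with more than two indices are subsets of $I$ or have one of the forms $\{i,j,a\}$, $\{j,a,b\}$, $\{a,b,c\}$. The matrix $B_I$ is positive semidefinite, with kernel spanned by the all-ones vector. The submatrices on $\{i,j,a\}$ and $\{j,a,b\}$ have two opposite rows and are positive semidefinite too. The submatrix on $\{a,b,c\}$ satisfies Lemma \ref{lem:angles} with equality. Thus $B$ is copositive.

Let $X$ be given by Lemma \ref{lem:face}. Property (i) for the zeros $e^i+e^a$ and $e^j+e^b$, together with property (ii) for $\{a,b,c\}$, yields
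\[ X_{ij} = -X_{ja} = X_{ab} = -\gamma \qquad (i < j < k). \]
By (i) the rows of $X_I$ sum to zero, so $X_{ik} = -\gamma$ for $i < k$ as well. Hence $X_I = B_I$, and $I$ is a minimal zero support.
\end{proof}

Combining the bounds and the constructions, we obtain our main result.

\begin{theorem} \label{th:main}
Let $n \geq 1$ and $\delta \geq 0$ be integers, and put $t = n-3\delta$.
\begin{itemize}
\item[(i)] If $t \leq 0$, then all matrices in ${\cal E}(n,\delta)$ have their elements in $\{-1,1\}$. For even $\delta \geq 2$ this fails whenever $t \geq 1$.
\item[(ii)] If $t \leq 2$, then all matrices in ${\cal E}(n,\delta)$ have their elements in $\{-1,0,1\}$.
\item[(iii)] If $t = 3$ and $\delta \geq 2$, then $\dim {\cal E}(n,\delta) = 2n/3$.
\item[(iv)] Let $t \geq 3$ and $n \geq 9$, and let $f(n,\delta)$ be the largest number of elements other than $\pm1$ above the diagonal of a matrix in ${\cal E}(n,\delta)$. Then
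\[ nt/48 \leq \dim {\cal E}(n,\delta) \leq f(n,\delta) \leq 4nt. \]
\item[(v)] Let $k = 3$ and $\delta \geq 2$, or let $k \geq 4$ and $\delta \geq 2k^2$. Then some matrix in ${\cal E}(n,\delta)$ has a minimal zero support of cardinality $k$ if and only if $n \geq k(\delta+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) follows from Lemmas \ref{lem:count} and \ref{lem:zero}.

By Lemma \ref{lem:nbr}, a minimal zero support of cardinality $k \geq 3$ requires $n \geq k(\delta+1)$. Supports of cardinality one are excluded by the unit diagonal, so Theorem \ref{th:two} gives (ii). The same inequality is the necessity in (v). Sufficiency follows from Lemma \ref{lem:large} for $k \geq 4$, and from Lemma \ref{lem:family} with $m = \delta+1$, $s = 1$ for $k = 3$. This choice of $m,s$ also proves (iii), in view of Lemma \ref{lem:exact}.

The last inequality in (iv) is Lemma \ref{lem:count}. The middle one holds because ${\cal E}(n,\delta)$ is covered by finitely many affine subspaces of dimension at most $f(n,\delta)$. For the first, put
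\[ s = \min\left( \lfloor (t+3)/6 \rfloor, \lfloor n/9 \rfloor \right) \geq 1, \qquad m = \lfloor n/(3s) \rfloor \geq 3. \]
Then $ms \geq \lfloor n/3 \rfloor-s+1$ and $2s-1 \leq \lfloor t/3 \rfloor$, so
\[ (m-1)s \geq \delta+\lfloor t/3 \rfloor-(2s-1) \geq \delta. \]
Further, $ms \geq \frac34(m+1)s \geq n/4$. Since $t \leq n$ and $\lfloor x \rfloor \geq x/2$ for $x \geq 1$, we also have $s \geq t/18$. Lemma \ref{lem:family} now gives $\dim {\cal E}(n,\delta) \geq \frac32ms^2 \geq nt/48$.
\end{proof}

For $m = \delta+1 \geq 5$, a family attaining the dimension in (iii) can be written down explicitly. Choose angles $\varphi_p \in (0,\pi/2)$, $p \in \mathbb Z_{3m}$, with $\varphi_p+\varphi_{p+m}+\varphi_{p+2m} = \pi$, that is, $m$ arbitrary acute triangles. Set $A_{pq} = 1$ for $\rho(p,q) \leq m-2$, $A_{pq} = -1$ for $\rho(p,q) > m$, and
\[ A_{p,p+m} = -\cos\varphi_p, \qquad A_{p,p+m-1} = \max(\cos\varphi_{p-m},\cos\varphi_{p+m-1}). \]
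Low sets have at most three indices, since $4(m-1) > 3m$. Those with cyclic gaps $m,m,m$ are covered by Lemma \ref{lem:angles}. In any other low set of three indices, one off-diagonal element is $-1$ and the other two have nonnegative sum, so the submatrix dominates a positive semidefinite one elementwise. Thus $A$ is copositive. As in the proof of Lemma \ref{lem:face}, a solution $X$ of \eqref{sys} agrees with one multiple $\lambda A$ on the diagonal and at all distances $\rho \geq m$. Every remaining pair can be ordered as $(p,q)$ so that $A_{pq}+A_{rq} = 0$ for some $r \in N(p)$ with $\rho(r,q) \geq m$. At distance $m-1$ this holds by the choice of the maximum, and at smaller distances we take a common neighbour $r$. Hence $X = \lambda A$, and $A$ is extremal by Theorem \ref{th:ext}.

Theorem \ref{th:main} thus gives, for every $\delta \geq 2$, the exact range of orders in which the degree condition can replace the hypothesis on the supports in Theorem \ref{th:two}. Beyond this range it determines the dimension of ${\cal E}(n,\delta)$ up to a constant factor. We have not determined the best constants in (iv).

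\end{document}
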